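# Adaptive Pauli measurements: learning every low-rank state from logarithmically many settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Pauli measurement settings are needed to learn a $d\times d$ density matrix of rank $r$, when each setting returns its whole outcome distribution. Published bounds that cover every state are at least linear in $d$, and it has been asked whether $O(\log d)$ settings suffice at fixed rank. We show that they suffice for recovery if they are chosen actively. A deterministic learner, which is not told $r$, recovers every state from at most $2r^2\log_2 d+1$ settings. It needs no genericity or incoherence assumption. For each fixed $r\ge2$, we prove that $\Theta(\log d)$ settings are necessary and sufficient for Lipschitz-stable recovery. Non-adaptive learners need $\Omega(rd^{0.58})$ settings, so active learning gives an exponential saving. The main step is to reduce the measurement operators modulo 2, which turns the choice of settings into a problem about binary trees.

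## 1 Introduction

Low-rank matrix recovery asks for an unknown matrix $\rho\in\mathbb C^{d\times d}$ of rank $r$, given linear data
$$
\operatorname{tr}(A_1\rho),\ \dots,\ \operatorname{tr}(A_m\rho).
$$
A basic instance is the learning of an $n$-qubit quantum state. Here $d=2^n$, the matrix $\rho$ is positive semidefinite with unit trace, and the $A_i$ are tensor products of Pauli matrices. In this instance the data naturally arrive in blocks. One chooses a *setting*, which assigns one of three Pauli bases to each qubit, and observes a distribution on $d$ outcomes. This paper asks how many of the $3^n$ settings a learner must use.

### 1.1 Motivations

Changing the setting can be far more costly than repeating a measurement [2, 18], and compressed sensing experiments use only a small fraction of the settings [17]. Their theoretical support comes from results on scalar data. About $rd\operatorname{polylog}d$ Pauli expectations determine a rank-$r$ state [10, 13], so the same number of settings is enough. This argument keeps one number from each setting and discards the rest. A count of parameters suggests that the dependence on $d$ could almost disappear.

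Acharya, Kypraios and Guţă [2] proved a bound of $O(r\log d)$ for Haar-random bases of $\mathbb C^d$ and states with flat spectrum. Such bases are highly entangled. They left open whether the same scaling holds for Pauli settings, and conjectured a Fisher information bound that would give $O(\log d)$ random Pauli settings at each fixed rank. For pure states, $2n+1$ fixed Pauli settings are known to work outside an exceptional set [16, 20].

The exceptional states are a real obstacle. A simple example (Section 3.1) defeats every small design that is chosen before seeing the data. In matrix completion, adaptive sampling can remove some incoherence assumptions [11], and adaptive schemes for tomography have been studied numerically [19]. We know of no earlier proof that adaptivity brings the worst-case number of Pauli settings below a power of $d$, even for pure states.

### 1.2 Contributions

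We show that

1. every state of rank $r$ can be learned from $2nr^2+1$ adaptively chosen Pauli settings, and in particular every pure state from $2n+1$;
2. the learner need not know $r$, and its data certify the answer among all states;
3. $O(nr^4)$ settings give Lipschitz-stable recovery, and the factor $n$ is necessary for every fixed $r\ge2$;
4. the dependence on $r$ cannot be better than $r^{\log_23}$, and this exponent is attained if arbitrary single-qubit bases are allowed.

The results concern the number of settings, and we do not claim a good bound on the number of copies of the state. See Section 5 for limitations and Appendix A for further discussion of earlier work.

## 2 The learning problem and main results

### 2.1 Main definitions

Let $n\ge1$ and $d=2^n$. We index the coordinates of $\mathbb C^d=(\mathbb C^2)^{\otimes n}$ by $\{0,1\}^n$. A *state* is a positive semidefinite $d\times d$ matrix of trace one. The Pauli matrices are
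$$
\sigma_{\mathsf X}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_{\mathsf Y}=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\qquad
\sigma_{\mathsf Z}=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$
A *product setting* $b$ consists of an orthonormal basis of $\mathbb C^2$ for each qubit. Its *outcomes* are the $d$ tensor products of these basis vectors. A *Pauli setting* $b\in\{\mathsf X,\mathsf Y,\mathsf Z\}^n$ uses the eigenbasis of $\sigma_{b_j}$ on qubit $j$. The sampling operator of $b$ is
$$
L(b):\mathbb C^{d\times d}\to\mathbb C^d,\qquad L(b)(W)=\big(\langle u|W|u\rangle\big)_{u\text{ an outcome of }b}.
$$
A *design* is a finite set of settings.

**Assumption 2.1 (Active learning).** The learner may request $L(b)(\rho)$ for any Pauli setting $b$, and may choose $b$ in the light of earlier answers.

The adaptivity is only between settings. No feedback is needed during the measurement of a single copy. Answers are exact unless we say otherwise.

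**Definition 2.2 (Determining and stable designs).** A design $S$ *determines* a state $\rho$ if no other state has the same data on $S$. It is *stable at* $\rho$ if there is an $\alpha>0$ such that
$$
\sum_{b\in S}\|L(b)(\rho'-\rho)\|_2^2\ \ge\ \alpha\|\rho'-\rho\|_F^2
$$
for all states $\rho'$ with $\operatorname{rank}\rho'\le\operatorname{rank}\rho$.

If $S$ is stable and the data are perturbed by a vector $e$, then least squares over these states has error at most $2\|e\|_2/\sqrt\alpha$, by the triangle inequality.

### 2.2 Summary of main results

**Theorem 2.3 (Upper bounds).** There is a deterministic active learner with the following properties. Let $\rho$ be any state and let $r$ be its rank, which is not given to the learner.

(i) The learner uses at most $2nr^2+1$ Pauli settings and returns $\rho$. These settings determine $\rho$.

(ii) It can extend them to a design of at most $7nr^4$ Pauli settings that is stable at $\rho$.

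(iii) There are $C_\rho,\eta_\rho>0$ such that the following holds for $0<\eta\le\eta_\rho$. If every probability is reported with error at most $\eta$, then the learner, given $\eta$, uses the same settings as in (i) and returns $\hat\rho$ with $\|\hat\rho-\rho\|_F\le C_\rho\eta$.

For pure states we also give a noise bound that is uniform in the state (Proposition 3.2). Throughout, we write
$$
\gamma=\log_23\approx1.585.
$$

**Theorem 2.4 (Lower bounds).** Let $1\le r\le d$.

(i) Some state of rank at most $r$ is not determined by any design of fewer than $r^\gamma/3$ product settings.

(ii) If $r\ge2$, then some state of rank at most $r$ has no stable design of fewer than $r^\gamma\log_2(4d/r)/9$ product settings.

(iii) Suppose that a randomized learner chooses at most $m$ Pauli settings before seeing any data, and recovers each state of rank at most $r$ with probability at least $3/4$. Then $m\ge r(3/2)^n/4$.

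Parts (i) and (ii) hold even when the design is chosen with full knowledge of the state, so they apply to every active learner. Thus, at each fixed rank $r\ge2$, stable recovery takes $\Theta(\log d)$ settings in the worst case. Part (iii) is elementary, and we include it to measure the gain from adaptivity.

As regards the number of settings needed for recovery, this answers the question of [2]. The logarithmic dependence on $d$ is achievable for every state, but only adaptively. The linear dependence on $r$ is not achievable with any product settings.

## 3 Examples

### 3.1 A hidden phase

Choose $a\in\{\mathsf X,\mathsf Y,\mathsf Z\}^n$ uniformly, let $u_j,u_j'$ be the eigenvectors of $\sigma_{a_j}$, and consider
$$
\psi_\pm=\frac{u_1\otimes\cdots\otimes u_n\ \pm\ u_1'\otimes\cdots\otimes u_n'}{\sqrt2}.
$$
If $b_j=a_j$ for some $j$, then no outcome of $b$ overlaps both terms, and the sign is invisible. A fixed setting therefore sees the sign with probability at most $(2/3)^n$. The difficulty is caused by vanishing amplitudes, so an active learner should look for settings in which amplitudes do not vanish.

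### 3.2 Pure states

Such a setting always exists, however entangled the vector is.

**Lemma 3.1 (Full support).** For every unit vector $\psi\in\mathbb C^d$ there is a setting $b\in\{\mathsf X,\mathsf Z\}^n$ such that every outcome $u$ of $b$ satisfies
$$
|\langle u|\psi\rangle|\ \ge\ \tau_n:=2^{-nd/4}/\sqrt{ed}\ >\ 0 .
$$

This gives a short learner for $\rho=|\psi\rangle\langle\psi|$. Query $\mathsf Z^n$ and let $x$ be a most likely outcome. Let $\phi_j\in\mathbb C^{2^j}$ be the block of $\psi$ whose first $n-j$ index bits agree with $x$. We may take $\phi_0>0$, so $\phi_0$ is known.

Suppose that $\phi_j$ is known, and let $\chi_j$ be the other half of $\phi_{j+1}$. Choose $b\in\{\mathsf X,\mathsf Z\}^j$ to maximize $\min_u|\langle u|\phi_j\rangle|$, and query
$$
(\mathsf Z^{n-j-1},\mathsf X,b)\qquad\text{and}\qquad(\mathsf Z^{n-j-1},\mathsf Y,b).
$$
Differences of the outcome probabilities give $\langle u|\chi_j\rangle\overline{\langle u|\phi_j\rangle}$ for every $u$; see (1) below. The second factor is known and nonzero, so we obtain $\chi_j$. After $2n+1$ queries we have $\phi_n=\psi$.

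**Proposition 3.2 (Uniform noise bound).** There is a constant $C_n$, with $\log C_n=O(n^2d)$, such that the following holds for all unit vectors $\psi$ and all $\eta\geq0$. If every probability is reported with error at most $\eta$, then the normalized output $\hat\psi$ of this learner satisfies $\min_\theta\|\hat\psi-e^{i\theta}\psi\|_2\le C_n\eta$.

### 3.3 General single-qubit bases

With a continuous choice of bases, the exponent in Theorem 2.4(i) is attained.

**Proposition 3.3 (Optimal rank exponent).** If arbitrary product settings may be queried, then an active learner recovers every state of rank $r$ from at most $2nr^\gamma+1$ settings, and these settings determine the state.

## 4 Theoretical analysis

This section states the results from which the main theorems follow. All proofs are in Appendix B.

### 4.1 Separating designs

For subspaces $V,V'\subseteq\mathbb C^d$, let
$$
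\mathbb T(V,V')=\operatorname{span}\{\psi\phi^{\top}:\ \psi\in V\ \text{ or }\ \phi\in V'\}.
$$
In particular, $\mathbb T(V,0)$ consists of the matrices with all columns in $V$. A design $S$ *separates* a space of matrices if $W=0$ is its only element with $L(b)(W)=0$ for all $b\in S$.

**Theorem 4.1 (Small separating designs).** Let $\dim V=s\ge1$ and $\dim V'=s'\ge1$.

(i) Some design of at most $s^2$ Pauli settings separates $\mathbb T(V,0)$.

(ii) Some design of at most $2(n+1)(ss')^2$ Pauli settings separates $\mathbb T(V,V')$.

This is the main technical result. The bound in (i) does not depend on $n$, although the space has dimension $sd$. For $s=1$ it is the existence statement in Lemma 3.1.

The proof has three ingredients. First, after a change of basis, the $\mathsf Z$ and $\mathsf X$ measurements reduce modulo 2 to a raising and a lowering operator. Second, these operators act on each diagonal of a matrix separately, so only $s$ leading positions of $V$ matter. Third, one of those positions can be isolated by using all three bases on a few qubits.

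### 4.2 The learning algorithm

The learner first queries $\mathsf Z^n$, which gives the diagonal of $\rho$. It then applies the following procedure to $R=\rho$.

**Algorithm 1.** The input is the diagonal of a positive semidefinite matrix $R$ on $j$ qubits, together with query access to $R$.

1. If $j=0$, return the only entry. If the diagonal is zero, return $0$.
2. Write $R=\begin{pmatrix}A&W\\W^*&D\end{pmatrix}$ according to the first qubit. Learn $A$ recursively, answering a query $b$ by querying $(\mathsf Z,b)$ on $R$.
3. Let $V$ be the column space of $A$. Choose a smallest design $S$ on $j-1$ qubits that separates $\mathbb T(V,0)$, breaking ties by a fixed rule.
4. For each $b\in S$, query $(\mathsf X,b)$ and $(\mathsf Y,b)$ to obtain $L(b)(W)$. Solve for $W\in\mathbb T(V,0)$.
5. Learn the Schur complement $D-W^*A^+W$ recursively, where $A^+$ is the pseudoinverse. Answer a query $b$ by querying $(\mathsf Z,b)$ on $R$ and subtracting the known term. Assemble and return $R$.

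**Proposition 4.2 (Query complexity).** Let $p\ge1$. Suppose that, on any number of qubits, each space $\mathbb T(V,0)$ is separated by at most $(\dim V)^p$ allowed settings. Then the learner returns $\rho$ after at most $2n(\operatorname{rank}\rho)^p+1$ queries, and these settings determine $\rho$.

**Remark 4.3 (Computation).** Step 3 need not search over all designs. The proof of Theorem 4.1(i) gives at most $d^s$ explicit candidates, each of which can be tested by linear algebra. So the bound of Theorem 2.3(i) is attained with $\operatorname{poly}(d)$ arithmetic operations at fixed rank.

For general rank, one can add settings greedily. If $s^2$ settings separate the space, then one of them removes at least a $1/s^2$ fraction of the dimension of the current kernel. Greedy selection thus stops within $1+s^2\ln(sd)$ steps. This gives $O(n^2r^2)$ settings and $\operatorname{poly}(d)$ operations for all $r$.

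### 4.3 Stability and lower bounds

Let $V$ be the column space of $\rho$ and let $\Pi$ be the orthogonal projection onto $V^\perp$. Set
$$
\mathbb T_\rho=\{W:\Pi W\Pi=0\}=\mathbb T(V,\overline V).
$$

**Lemma 4.4 (Stability criterion).** If $S$ determines $\rho$ and separates $\mathbb T_\rho$, then $S$ is stable at $\rho$. Conversely, a design that is stable at $\rho$ separates the traceless elements of $\mathbb T_\rho$.

The lower bounds come from spaces of matrices on which a product setting returns only one independent number.

**Proposition 4.5 (Hard states).**

(i) For $0\le k\le n$, some state of rank $2^k$ is not determined by fewer than $3^k$ product settings.

(ii) For integers $0\le k<n$ and $t\ge0$, some state of rank at most $2^{k+1}\sum_{i\le t}\binom{n-k}{i}$ has no stable design of fewer than $3^k\sum_{i\le2t+1}\binom{n-k}{i}$ product settings.

With $k=0$ and $t$ fixed, part (ii) gives states of rank $r=\Theta(n^t)$ whose stable designs have size $\Omega(nr^2)$. Hence no general bound for stable recovery can be $o(nr^2)$.

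## 5 Conclusions, limitations and future work

At fixed rank, active learning reduces the worst-case number of Pauli settings from a power of $d$ to $O(\log d)$. This order is optimal for stable recovery when $r\ge2$. Several questions remain.

First, our noise constants are weak. Those in Theorem 2.3 depend on the state, and the uniform constant in Proposition 3.2 is doubly exponential in $n$. We do not know whether $\operatorname{poly}(n)$ Pauli settings and $\operatorname{poly}(d)$ copies suffice together for every pure state. In particular, we do not establish the stronger property studied in [2], namely a mean square error close to that of the design with all $3^n$ settings.

Second, the best exponent of $r$ for Pauli settings lies between $\log_23$ and $2$ for exact recovery, and between $2$ and $4$ for stable recovery. We also do not know whether a factor linear in $n$ is needed for exact recovery alone.

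Finally, the pure-state learner uses $n+1$ rounds, while one round requires exponentially many settings. The trade-off between rounds and settings is open.

## Appendix A. Further literature and discussion

### A.1 Recursive reconstruction

The closest earlier works are [16, 20]. They reconstruct a pure state one qubit at a time from $O(n)$ fixed product settings, and they succeed when certain amplitudes are nonzero. Grewal et al. [9] use the same tree of prefixes to learn every pure state from a near-optimal number of copies, sampling $\widetilde O(d/\varepsilon)$ settings for infidelity $\varepsilon$. Schur complements were used in [3] to certify low-rank states among all states. Algorithm 1 borrows these two ideas. The new ingredient is Theorem 4.1, which lets each step succeed for every state with a number of settings independent of $n$.

### A.2 Other measurement models

If entangled bases are allowed, five adaptively chosen bases determine every pure state [8]. Two bases suffice for certain states with algebraic amplitudes [6]. Ma et al. [14] count scalar Pauli expectations, of which at least order $d$ are needed by dimension counting.

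### A.3 Techniques

For stabilizer states, the existence statement in Lemma 3.1 is the known fact that Hadamard gates on a suitable set of qubits produce full support [1]. We have not seen it stated for arbitrary vectors. Using a 2-adic valuation to prove a statement about real or complex configurations goes back to Monsky [15]. Lemma B.1 is a weighted form of the halving argument for witness sets [12]. The downward-closed sets in the proof of Proposition 3.3 play the same role as cone-closed bases in polynomial identity testing [7].

## Appendix B. Proofs of the theoretical results

We begin with a lemma on binary strings. Let $P\subseteq\{0,1\}^n$. Whenever both $p0$ and $p1$ are prefixes of elements of $P$, we call one of them *light*, namely the one that is a prefix of fewer elements. In case of a tie, $p0$ is light. For $y\in P$, let
$$
J_P(y)=\{j:\ (y_1,\dots,y_j)\text{ is light}\}.
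$$

**Lemma B.1.** We have $\sum_{y\in P}3^{|J_P(y)|}\le|P|^2$.

*Proof.* We use induction on $n$, the case $n=0$ being clear. If all strings have the same first bit, delete it. Otherwise the first bit splits $P$ into parts of sizes $s_0\ge s_1$, where the second part is light. The sum is then at most $s_0^2+3s_1^2\le(s_0+s_1)^2$. ∎

We also use the following case of Chevalley's extension theorem [5, Section 3.1]: *there is a valuation ring $\mathcal O$ of $\mathbb C$ whose maximal ideal $\mathfrak m$ contains $2$.* Here a valuation ring is a subring that contains $z$ or $1/z$ for each $z\in\mathbb C\setminus\{0\}$.

Two consequences are needed. First, $\sqrt2\in\mathfrak m$. Second, a finite list of complex numbers, not all zero, can be divided by one of its members so that all quotients lie in $\mathcal O$. We write $\mathbb K=\mathcal O/\mathfrak m$, and use a tilde for reduction modulo $\mathfrak m$.

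### Proof of Theorem 4.1

The case of zero qubits is trivial, so let $n\ge1$. We treat both parts together, taking $V'=0$ in part (i).

For $c\in\{0,1\}^n$ and $J\subseteq\{1,\dots,n\}$, let $B(c,J)$ be the set of the $3^{|J|}$ Pauli settings such that, for $j\notin J$,
$$
b_j=\mathsf Z\ \text{ if }c_j=0,\qquad b_j=\mathsf X\ \text{ if }c_j=1 .
$$
The outcome projections of $b$ span $\bigotimes_j\operatorname{span}\{I,\sigma_{b_j}\}$. Hence, if $L(b)(W)=0$ for all $b\in B(c,J)$, then
$$
\operatorname{tr}\big((A_1\otimes\cdots\otimes A_n)W\big)=0
$$
whenever $A_j$ is arbitrary for $j\in J$ and $A_j\in\operatorname{span}\{I,\sigma_{b_j}\}$ for $j\notin J$.

*Step 1: change of basis.* Let $G=\begin{pmatrix}1&0\\1/\sqrt2&1/\sqrt2\end{pmatrix}$. Direct calculation gives
$$
N_0:=G\,\frac{I+\sigma_{\mathsf Z}}{\sqrt2}\,G^{-1}=\begin{pmatrix}\sqrt2&0\\1&0\end{pmatrix},\qquad
N_1:=G\,\frac{I+\sigma_{\mathsf X}}{\sqrt2}\,G^{-1}=\begin{pmatrix}0&1\\0&\sqrt2\end{pmatrix}.
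$$
These matrices have entries in $\mathcal O$, and $\widetilde N_a=|1-a\rangle\langle a|$ for $a\in\{0,1\}$.

Conjugation by $G^{\otimes n}$ preserves the trace pairing. It maps $\mathbb T(V,V')$ to a space of the same form, with subspaces of the same dimensions. From now on, $V$, $V'$ and $W$ refer to the conjugated objects. The factors $A_j$ allowed for $j\notin J$ now include $I$ and $N_{c_j}$.

*Step 2: the design.* Take a $d\times s$ matrix whose columns are a basis of $V$. Choose a nonzero $s\times s$ minor such that the quotients of all $s\times s$ minors by it lie in $\mathcal O$. Multiply on the right by the inverse of the corresponding submatrix. By Cramer's rule, the resulting matrix $M$ has entries in $\mathcal O$, and $s$ of its rows form an identity matrix.

Let $\widetilde V\subseteq\mathbb K^d$ be the column space of $\widetilde M$. It has dimension $s$. Every functional that annihilates $\widetilde V$ lifts to a vector in $\mathcal O^d$ that annihilates $V$. Indeed, we may lift its coordinates outside the identity rows arbitrarily and solve for the others. Define $\widetilde V'$ in the same way.

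Order $\{0,1\}^n$ by the binary value $w(y)=\sum_j2^{n-j}y_j$. Let $P$ be the set of *last* nonzero positions of the nonzero vectors in $\widetilde V$. Let $Q$ be the set of *first* nonzero positions of the nonzero vectors in $\widetilde V'$. By Gaussian elimination, $|P|=s$ and $|Q|=\dim V'$.

In part (i), take
$$
S=\bigcup_{y\in P}B(y,J_P(y)).
$$
By Lemma B.1, $|S|\le s^2$. In part (ii), write $J_{yz}=J_P(y)\cup J_Q(z)$ and take
$$
S=\bigcup_{y\in P,\ z\in Q}\Big(B(\mathbf 1-z,J_{yz})\ \cup\ \bigcup_{j=1}^nB(y,J_{yz}\cup\{j\})\Big).
$$
The inner union over $j$ has at most $(2n+1)3^{|J_{yz}|}$ elements, since each of its terms contains $B(y,J_{yz})$. Lemma B.1 gives $|S|\le2(n+1)(ss')^2$.

Suppose, for a contradiction, that a nonzero $W\in\mathbb T(V,V')$ has zero data on $S$. Scale $W$ so that its entries lie in $\mathcal O$ and $\widetilde W\ne0$.

*Step 3: an extreme diagonal.* Among the positions $(y,z)$ with $\widetilde W_{yz}\neq0$, choose one that maximizes $w(y)-w(z)$, and let $\delta=y-z\in\{-1,0,1\}^n$. Set
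$$
E=\{(y,z):\ y-z=\delta,\ \widetilde W_{yz}\ne0\}.
$$
Since $w$ is linear, all elements of $E$ attain the maximum. We claim that each $(y,z)\in E$ has $y\in P$ or $z\in Q$.

If $y\notin P$, then every vector of $\widetilde V$ that vanishes after position $y$ also vanishes at $y$. So some $\lambda\in\mathbb K^d$ annihilates $\widetilde V$, is supported on positions $\ge y$, and has $\lambda_y=1$. Similarly, if $z\notin Q$, then some $\mu$ annihilates $\widetilde V'$, is supported on positions $\le z$, and has $\mu_z=1$.

Suppose that both happen. Lifting $\lambda$ and $\mu$ as in Step 2 and using $W\in\mathbb T(V,V')$, we get $\lambda^\top\widetilde W\mu=0$. But maximality gives $\lambda^\top\widetilde W\mu=\widetilde W_{yz}\ne0$. This proves the claim.

Call $(y,z)\in E$ a *row element* if $y\in P$, and a *column element* otherwise. Column elements have $z\in Q$. In part (i) there are none.

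*Step 4: isolating one element.* Start with all of $E$ and process $j=1,\dots,n$, discarding elements as follows. Before step $j$, the remaining elements agree in the first $j-1$ bits of $y$, and hence also of $z=y-\delta$. If they agree in bit $j$, keep them all. Otherwise apply the first of these rules that is applicable.

(a) If two row elements disagree in bit $j$, keep the elements for which $(y_1,\dots,y_j)$ is light for $P$.

(b) If two column elements disagree in bit $j$, keep the elements for which $(z_1,\dots,z_j)$ is light for $Q$.

(c) In the remaining case, all row elements have one value of bit $j$ and all column elements have the other. Keep the row elements.

At the end, exactly one element $(y,z)$ remains. Let $J$ be the set of steps at which a rule was applied. Every other element of $E$ differs from $(y,z)$ in a coordinate belonging to $J$.

We now check that $B(y,J)\subseteq S$ or $B(\mathbf 1-z,J)\subseteq S$. In part (i), only rule (a) occurs, so $J\subseteq J_P(y)$ and $B(y,J)\subseteq S$.

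In part (ii), some row element survives the last use of rule (a), if there is one. So all steps using (a) lie in $J_P(y^*)$ for some $y^*\in P$. We can take $y^*=y$ if the survivor is a row element. Similarly, all steps using (b) lie in $J_Q(z^*)$ for some $z^*\in Q$, with $z^*=z$ if the survivor is a column element. Rule (c) is used at most once, and only if the survivor is a row element. Hence $B(y,J)\subseteq S$ for a row element, and $B(\mathbf 1-z,J)\subseteq S$ for a column element.

*Step 5: the contradiction.* Let $A=A_1\otimes\cdots\otimes A_n$, where
$$
A_j=\begin{cases}|z_j\rangle\langle y_j|& j\in J,\\ N_{y_j}& j\notin J,\ y_j\ne z_j,\\ I& j\notin J,\ y_j=z_j.\end{cases}
$$
When $y_j\ne z_j$ we have $y_j=1-z_j$. So this operator is allowed by both $B(y,J)$ and $B(\mathbf 1-z,J)$, and therefore $\operatorname{tr}(AW)=0$.

On the other hand, $\widetilde A_j=|z_j\rangle\langle y_j|$ in the first two cases. Thus $\operatorname{tr}(\widetilde A\widetilde W)$ is the sum of $\widetilde W_{y'z'}$ over the positions with $y'-z'=\delta$ and $y'_j=y_j$ for all $j\in J$. By Step 4, this sum equals $\widetilde W_{yz}\ne0$, a contradiction. ∎

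### Proof of Proposition 4.2

Consider a call of Algorithm 1. Since $R$ is positive semidefinite, the columns of $W$ lie in $V$. Also, $D-W^*A^+W$ is positive semidefinite and has rank $\operatorname{rank}R-\operatorname{rank}A$.

For an outcome $u$ of $b$, let $p^{\mathsf X}_\pm(u)$ and $p^{\mathsf Y}_\pm(u)$ be the data of $R$ at the outcomes $(|0\rangle\pm|1\rangle)/\sqrt2\otimes u$ and $(|0\rangle\pm i|1\rangle)/\sqrt2\otimes u$, respectively. Then
$$
2\langle u|W|u\rangle=\big(p^{\mathsf X}_+(u)-p^{\mathsf X}_-(u)\big)-i\big(p^{\mathsf Y}_+(u)-p^{\mathsf Y}_-(u)\big).\tag{1}
$$
So Step 4 recovers $W$. The query $(\mathsf Z,b)$ returns both $L(b)(A)$ and $L(b)(D)$. Hence each query in a recursive call costs one query to $R$. The diagonals needed by these calls are already known. Correctness follows by induction on $j$.

We show by the same induction that a call makes at most $2jr^p$ queries, where $r=\operatorname{rank}R$. With $s=\operatorname{rank}A$, the number is at most
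$$
2(j-1)s^p+2s^p+2(j-1)(r-s)^p\le2jr^p,
$$
because $s^p+(r-s)^p\le r^p$. The initial query adds one.

Finally, suppose that a state $\rho'$ has the same data as $\rho$ on the queried settings. The learner is deterministic, so it has the same run and the same output on both. It is correct on both, so $\rho'=\rho$. ∎

### Proof of Lemma 4.4

Write matrices in blocks with respect to $V\oplus V^\perp$, and let $\rho_1\succ0$ be the upper-left block of $\rho$. Then $\mathbb T_\rho$ consists of the matrices whose lower-right block is zero.

Suppose that $S$ determines $\rho$ but is not stable. Then there are states $\rho^{(k)}\ne\rho$, of rank at most $\operatorname{rank}\rho$, such that the data of
$$
H^{(k)}=(\rho^{(k)}-\rho)/\|\rho^{(k)}-\rho\|_F
$$
tend to zero. Pass to a subsequence along which $\rho^{(k)}$ and $H^{(k)}$ converge. The limit of $\rho^{(k)}$ has the same data as $\rho$, so it equals $\rho$.

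For large $k$, the upper-left block of $\rho^{(k)}$ has a bounded inverse, and the rank bound forces its Schur complement to vanish. So the lower-right block of $\rho^{(k)}$ is $O(\|\rho^{(k)}-\rho\|_F^2)$. The limit of $H^{(k)}$ is therefore a nonzero element of $\mathbb T_\rho$ with zero data. This proves the first claim.

Conversely, suppose that a nonzero traceless $H\in\mathbb T_\rho$ has zero data. Replacing it by $H+H^*$ or $i(H-H^*)$, we may assume that it is Hermitian. Let $H_1,H_2$ be its upper blocks. For small real $t$, the matrix
$$
\begin{pmatrix}\rho_1+tH_1&tH_2\\ tH_2^*&t^2H_2^*(\rho_1+tH_1)^{-1}H_2\end{pmatrix}
$$
is positive semidefinite, has the same rank as $\rho$, and has trace $1+O(t^2)$. After normalization it is a state of the form $\rho+tH+O(t^2)$. Its data differ from those of $\rho$ by $O(t^2)$, so $S$ is not stable. ∎

### Proof of Proposition 4.5

Let $F_0=|0\rangle\langle1|$, $F_1=\sigma_{\mathsf Z}$ and $F_2=|1\rangle\langle0|$. For $\nu\in\{0,1,2\}^n$, set $F_\nu=\bigotimes_jF_{\nu_j}$. These matrices are traceless and have disjoint supports.

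The outcome projections of a product setting are $\bigotimes_j(I\pm a_j)/2$, with each $a_j$ traceless. For $W$ in the span of the $F_\nu$, every entry of $L(b)(W)$ therefore equals $\pm2^{-n}\operatorname{tr}\big(W\bigotimes_ja_j\big)$. So $L(b)$ has rank at most one on this span.

For (i), take $\rho=2^{-k}I_{2^k}\otimes|0^{n-k}\rangle\langle0^{n-k}|$. The matrices $F_\nu\otimes|0^{n-k}\rangle\langle0^{n-k}|$, with $\nu\in\{0,1,2\}^k$, span a space of dimension $3^k$. By the same calculation, each $L(b)$ has rank at most one on it. The space is closed under adjoints, so fewer than $3^k$ settings leave a nonzero Hermitian $H$ in it with zero data. For small $t\neq0$, $\rho+tH$ is another state with the same data.

For (ii), put $\ell=n-k$ and write $|y|$ for Hamming weight. Let $\rho$ be the normalized projection onto
$$
\mathbb C^{2^k}\otimes\operatorname{span}\{|y\rangle:\ y\in\{0,1\}^\ell,\ |y|\le t\ \text{ or }\ |y|\ge\ell-t\}.
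$$
Take $\nu\in\{0,1\}^\ell$ with $|\nu|\le2t+1$. Each nonzero entry $(y,z)$ of $F_\nu$ satisfies $|y|+(\ell-|z|)=|\nu|$. Hence $|y|\le t$ or $|z|\ge\ell-t$.

It follows that $F_{\nu'}\otimes F_\nu\in\mathbb T_\rho$ for all $\nu'\in\{0,1,2\}^k$. These matrices span a traceless space of dimension $3^k\sum_{i\le2t+1}\binom{\ell}{i}$, on which each setting has rank at most one. Lemma 4.4 completes the proof. ∎

### Proof of Lemma 3.1

The vectors $f_0=(1,0)$ and $f_1=(1,1)$ form a basis of $\mathbb Z^2$. The unnormalized eigenvectors of $\sigma_{\mathsf Z}$ are $f_0$ and $f_1-f_0$. Those of $\sigma_{\mathsf X}$ are $f_1$ and $2f_0-f_1$.

Index the settings by $c\in\{0,1\}^n$, with $c_j=1$ for $\mathsf X$, and write $f_c=\bigotimes_jf_{c_j}$. Modulo 2, every unnormalized outcome of setting $c$ equals $f_c$ plus a sum of vectors $f_{c'}$ with $c'\ge c$ coordinatewise and $c'\ne c$. So if we select one outcome from each setting, the resulting integer matrix is unitriangular modulo 2 in the basis $(f_c)$. Its determinant is odd.

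From each setting, select an outcome that minimizes $|\langle u|\psi\rangle|$. Let $T$ be the matrix whose rows are these outcomes, normalized. Then
$$
|\det T|\ge\prod_c2^{-|c|/2}=2^{-nd/4}.
$$
The squared singular values of $T$ sum to $d$. By the arithmetic-geometric mean inequality, the product of any $d-1$ of them is at most $(d/(d-1))^{d-1}\le e$. Hence $\|T\psi\|_2\ge2^{-nd/4}/\sqrt e$, and some entry of $T\psi$ has modulus at least $\tau_n$. The corresponding setting has the required property. ∎

### Proof of Proposition 3.2

We use hats for quantities computed from noisy data. If an operation is undefined, the learner returns an arbitrary unit vector. Put
$$
K=\sqrt{8d}/\tau_n,\qquad K'=4\sqrt d\,(1+K)^n .
$$
Suppose first that $K'\eta\le(8d)^{-1/2}$. Then $\eta\le1/(4d)$, so the selected outcome $x$ has probability at least $1/d-2\eta\ge1/(2d)$. Fix the phase of $\psi$ so that $\phi_0>0$. Let $\epsilon_j=\|\hat\phi_j-\phi_j\|_2$, so that $\epsilon_0\le\sqrt{2d}\,\eta$. We show by induction that
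$$
\epsilon_j+2\sqrt d\,\eta\le4\sqrt d\,(1+K)^j\eta .
$$

Assume this for $j$. Then $\|\hat\phi_j\|_2\ge(2d)^{-1/2}-\epsilon_j\ge(8d)^{-1/2}$. By Lemma 3.1, the chosen setting satisfies $|\langle u|\hat\phi_j\rangle|\ge1/K$ for all $u$. By (1), the product $\langle u|\chi_j\rangle\overline{\langle u|\phi_j\rangle}$ is observed with an error $\xi_u$ of modulus at most $2\eta$. Therefore
$$
\langle u|\hat\chi_j-\chi_j\rangle=\frac{\xi_u+\langle u|\chi_j\rangle\overline{\langle u|\phi_j-\hat\phi_j\rangle}}{\overline{\langle u|\hat\phi_j\rangle}} .
$$
This gives $\epsilon_{j+1}\le\epsilon_j+K(2\sqrt d\,\eta+\epsilon_j)$, which completes the induction.

Thus $\epsilon_n\le K'\eta$, and normalization at most doubles the error. For larger $\eta$, we use the trivial bound of $2$ on the error. The constant $C_n=2\sqrt{8d}\,K'$ covers both cases. ∎

### Proof of Proposition 3.3

By Proposition 4.2, it suffices to separate $\mathbb T(V,0)$ with $m=\lfloor s^\gamma\rfloor$ product settings, where $s=\dim V\geq 1$.

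Consider arrays $(a_{ij})_{i\le m,\,j\le n}$ of traceless complex $2\times2$ matrices. For $J\subseteq\{1,\dots,n\}$, let $W_J$ be the partial trace of $W$ over the qubits outside $J$. Call $V$ *good* if, for some array, the map
$$
W\mapsto\Big(\operatorname{tr}\big(W_J\textstyle\bigotimes_{j\in J}a_{ij}\big)\Big)_{i,J}
$$
is injective on $\mathbb T(V,0)$.

Injectivity means that some minor is nonzero. The traceless Hermitian matrices are Zariski dense in the traceless matrices. So for a good $V$ we may take every $a_{ij}$ Hermitian and nonzero, and their eigenbases give the required design.

The subspaces that are not good form a Zariski closed subset of the Grassmannian. This subset is invariant under $\mathrm{SL}_2(\mathbb C)^n$, since we can conjugate both $W$ and the array. Borel's fixed point theorem [4, Theorem 10.4] states that a connected solvable group acting on a nonempty complete variety has a fixed point. It therefore suffices to show that $V$ is good when it is fixed by the upper triangular matrices in each factor.

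The vectors $|y\rangle$ have distinct weights under the diagonal matrices, so such a $V$ equals $\operatorname{span}\{|y\rangle:y\in\Delta\}$ for a set $\Delta$ of size $s$. Invariance under the unipotent matrices makes $\Delta$ downward closed. We claim that
$$
\sum_{y\in\Delta}2^{|y|}\le s^\gamma.\tag{2}
$$
Split $\Delta$ by the first bit into downward-closed sets of sizes $s_0\ge s_1$. By induction, the sum is at most $s_0^\gamma+2s_1^\gamma$. This is at most $(s_0+s_1)^\gamma$, because $(x+1)^\gamma-x^\gamma\ge2$ for $x\ge1$.

For each $J$, let $\mathbb U_J$ be the span of those $F_\nu$, $\nu\in\{0,1,2\}^J$, whose support $\{j:\nu_j\ne0\}$ has its indicator in $\Delta$. By (2), $\dim\mathbb U_J\le m$. Tensor products of traceless matrices span all the $F_\nu$, and the trace pairing is nondegenerate on that span. So a generic array gives $m$ functionals that separate $\mathbb U_J$, simultaneously for all $J$.

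Now take a nonzero $W\in\mathbb T(V,0)$ and a minimal $J$ with $W_J\ne0$. All one-qubit partial traces of $W_J$ vanish, so $W_J$ is a combination of the $F_\nu$. Since $\Delta$ is downward closed, the indices of the nonzero rows of $W_J$, padded with zeros, lie in $\Delta$. The $F_\nu$ have disjoint supports, and $F_\nu$ has a nonzero entry in the row indexed by the indicator of $\{j:\nu_j\ne0\}$. Hence $W_J\in\mathbb U_J$, and one of the functionals detects it. Thus $V$ is good. ∎

### Proof of Theorem 2.3

Part (i) follows from Theorem 4.1(i) and Proposition 4.2 with $p=2$.

For (ii), the learner now knows $\rho$, and it adds a design that separates $\mathbb T_\rho$. By Theorem 4.1(ii), the total size is at most
$$
2nr^2+1+2(n+1)r^4\le7nr^4 .
$$
Lemma 4.4 gives stability.

For (iii), implement Algorithm 1 by Gaussian elimination, enumerating the designs in Step 3 in a fixed order. The program then uses only field operations, complex conjugation and tests of the form $z=0$. On noisy data, replace each such test by $|z|\le\sqrt\eta$.

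Consider the finite computation path followed on the exact data of $\rho$. No divisor on this path is zero, so every quantity computed along it is a Lipschitz function of the data near their exact values. Under noise of size $\eta$, each quantity changes by at most a constant multiple of $\eta$, with the constant depending on $\rho$. For small $\eta$, the tested quantities that were zero stay below $\sqrt\eta$ in modulus, and the others stay above it. The noisy run therefore follows the same path, and its output is within $C_\rho\eta$ of $\rho$. ∎

### Proof of Theorem 2.4

For (i), apply Proposition 4.5(i) with $k=\lfloor\log_2r\rfloor$. For (ii), apply Proposition 4.5(ii) with $k=\lfloor\log_2r\rfloor-1$ and $t=0$. This gives a state of rank at most $r$ and the bound
$$
3^k(n-k+1)\ge r^\gamma\log_2(4d/r)/9 .
$$

For (iii), let $k=\min\{\lfloor\log_2r\rfloor,n-1\}$, so that $r/2\le2^k\le r$. Choose $a\in\{\mathsf X,\mathsf Y,\mathsf Z\}^n$ uniformly. With $u_j,u_j'$ as in Section 3.1, put $v=\bigotimes_{j>k}u_j$ and $v'=\bigotimes_{j>k}u_j'$, and define
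$$
H=\sigma_{a_1}\otimes\cdots\otimes\sigma_{a_k}\otimes\big(|v\rangle\langle v'|+|v'\rangle\langle v|\big),\qquad
\rho_\pm=2^{-k-1}(H^2\pm H).
$$
These are distinct states of rank $2^k$. A Pauli setting $b$ distinguishes them only if $b_j=a_j$ for all $j\le k$ and $b_j\ne a_j$ for all $j>k$. For fixed $b$, this has probability
$$
3^{-k}(2/3)^{n-k}=2^{-k}(2/3)^n .
$$
Choose the sign uniformly as well. A non-adaptive design is independent of $a$ and of the sign, so the learner succeeds with probability at most $\tfrac12+\tfrac12m\,2^{-k}(2/3)^n$. For this to be at least $3/4$, we need $m\ge2^{k-1}(3/2)^n\ge r(3/2)^n/4$. ∎
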